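\documentclass[USenglish]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\level}{\operatorname{level}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}

\title{A Span--Cache Trade-off for Convex Hull and Sorting\\ in the Binary Fork-Join Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that low span and cache efficiency conflict for planar convex hull and sorting in the binary fork-join model, for algorithms with no atomic instructions and no read--write races. With a cache of size $M$ and lines of size $B$, every comparison-based algorithm that incurs $Q$ serial cache misses has span
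\[
\Omega\left(\log n\cdot\log\left(2+\frac{\log n}{(Q/n)\log(2B)+\log(M\log n)}\right)\right),
\]
even if it is randomized, knows $M$ and $B$, and performs unlimited work. For convex hull, where the vertices must be listed in order, any finite set of tests on $O(1)$ points may replace comparisons. For fixed $\eps>0$, $B\ge\log^{\eps}n$ and $B^2\le M\le 2^{(\log n)^{1-\eps}}$, we show that the bound is tight for every $Q$ above a constant times the sorting bound. The matching algorithm is randomized, cache-aware and work-optimal, and uses concurrent writes. In this range, the $O(\log n\log\log n)$ span of the known cache-oblivious algorithms cannot be improved without losing cache optimality, and span $O(\log n)$ costs $\Theta(n\log_B n)$ misses, as many as $n$ separate B-tree searches.
\end{abstract}

\section{Introduction}

The planar convex hull problem and sorting are standard tests for a model of computation, and their complexities usually agree. Both take $\Theta(n\log n)$ time serially~\cite{Graham}, and on a PRAM both can be solved with that much work in $O(\log n)$ time~\cite{AG86,Cole88}. An algorithm for a multicore machine must also pay for synchronization and for cache misses. Each of these costs can be minimized on its own, but no known fork-join algorithm minimizes both.

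In this paper we show that, without read--write races, this is unavoidable. We prove a trade-off between \textbf{\textit{span}} and \textbf{\textit{cache complexity}} in the \textbf{\textit{binary fork-join model}}, and we match it over a wide range of cache parameters with an algorithm of optimal \textbf{\textit{work}}.

The \textit{work} of a computation is its number of instructions. Its \textit{span} $S$ is the number of instructions on a longest chain of dependencies. Logarithms are to base 2 unless another base is shown.

In the \textit{binary fork-join} model a thread may start two child threads, and it resumes when both have ended. Starting or synchronizing $k$ threads therefore takes $\Theta(\log k)$ span. The \textit{binary-forking} model of Blelloch et al.~\cite{BFGS} adds an atomic test-and-set instruction, which we do not allow. We assume that there are no \textit{read--write races}: a cell is never read by one instruction and written by another that may run in parallel with it. Concurrent reads and concurrent writes are both permitted.

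In the \textit{ideal-cache} model of Frigo et al.~\cite{Frigo}, memory is divided into blocks of $B$ cells, and an optimally managed cache holds $M\ge B$ cells. An algorithm is \textit{cache-oblivious} if it does not use $M$ or $B$, and \textit{cache-aware} otherwise. Its \textit{serial cache complexity} $Q$ is the number of misses when it runs depth-first on one processor, starting with an empty cache. This quantity governs the misses of a work-stealing execution with private caches~\cite{ABB}. For a tall cache ($M\ge B^2$), the optimum for sorting and convex hull is the \textit{sorting bound} $\Theta((n/B)\log_M n)$~\cite{AV,AM,Frigo}.

Several works reduce the span while meeting the sorting bound. Blelloch, Gibbons and Simhadri~\cite{BGS} sort with span $O(\log^2 n)$, or $O(\log^{3/2}n)$ with randomization. Cole and Ramachandran~\cite{CR} obtain $O(\log n\log\log n)$, and Ramachandran and Shi~\cite{RS} match this with a data-oblivious algorithm. Sharma and Sen~\cite{SS} give randomized multicore algorithms with similar bounds for sorting and convex hull. Our starting point is the work of Browne, Chowdhury, Tsai and Zhu~\cite{BCTZ}. Their cache-optimal convex hull algorithms have span $O(\log n)$ for presorted points and $O(\log n\log\log n)$ for unsorted points. They regard the latter span as suboptimal and propose reducing the span of sorting. If cache misses are ignored, randomized sorting with $O(n\log n)$ work and $O(\log n)$ span is indeed possible, with test-and-set~\cite{BFGS} and without it~\cite{Ahmad}.

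Two earlier lower bounds are close to ours. Goodrich, Jacob and Sitchinava~\cite{GJS} show that evaluating a butterfly network without atomics takes $\Omega(\log n\log\log n)$ span. That result concerns a fixed network, which a sorting algorithm need not use. Bender et al.~\cite{Bender} show that batched predecessor search needs $\Omega(\log_B n)$ I/Os per query when the batch is polynomially smaller than the dictionary and preprocessing is polynomial, and they trade preprocessing against I/Os. We know of no earlier lower bound that relates the fork-join span of sorting or convex hull to its cache complexity.

\subparagraph*{[Our Contributions.]} The following results are for the model just described.
\begin{itemize}
\item We prove the lower bound displayed in the abstract for randomized comparison sorting, for all $M$, $B$ and $Q$ and with no limit on work (Theorem~\ref{thm:lower}). It extends to listing the convex hull in order using any finite set of constant-arity tests (Corollary~\ref{cor:hull}). Hence the algorithms of~\cite{CR,BCTZ} have optimal span among cache-oblivious algorithms of these kinds that meet the sorting bound (Corollary~\ref{cor:oblivious}).

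\item The obstacle is not specific to comparisons. Permuting $n$ indivisible records with at most $n/10$ misses requires span $\Omega(\log n\cdot\log(2+\log n/\log(M\log n)))$, whatever the algorithm can compute about the records (Theorem~\ref{thm:permute}).

\item Fix $\eps\in(0,1)$, and let $B\ge\log^{\eps}n$ and $B^2\le M\le 2^{(\log n)^{1-\eps}}$. For every power of two $g\le(\log n)^{\eps/3}$, we give a randomized cache-aware sorting algorithm with concurrent writes that has $O(n\log n)$ work, $O(\log n\log(2g))$ span and $O((n/g)\log_B n)$ misses with high probability (Theorem~\ref{thm:upper}). In this range, for any $Q$ above a constant times the sorting bound, the optimal span of both problems is (Theorem~\ref{thm:tight})
\[
\Theta\left(\log n\cdot\log\left(2+\min\left\{\log n,\ \frac{n\log_B n}{Q}\right\}\right)\right).
\]
\end{itemize}

\section{A Span Lower Bound for Cache-Efficient Sorting and Convex Hull}\label{sec:lower}

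We take the keys to be random bit strings, so that sorting them reveals about $\log n$ leading bits of most keys. For a parameter $r$, we cut the execution into pieces that each access at most $2^{4r}$ blocks. Within a piece, a key can cheaply gain $O(r)$ bits through comparisons with other keys that happen to be present. To gain more, it must be compared with keys fetched specifically for it. The blocks holding those keys were laid out before the new bits were known, so each block helps only a few keys.

If misses are scarce, a typical key must therefore pass through $\Omega((\log n)/r)$ pieces, and entering a piece costs $r$ span. We will see that these costs add up over all powers of two $r$ in a suitable range. Such a use of scales is familiar from Valiant's depth reduction for circuits~\cite{Valiant}. The limit on how many keys a block can help is similar in spirit to the bound of Bender et al.~\cite{Bender}.

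\subsection{Executions and Their Invariants}

A thread is a sequence of RAM instructions. The instruction that follows a fork in the same thread is its \textit{join}. An execution is a directed acyclic graph. It has an edge from each non-fork instruction to the next one in its thread, from each fork to the first instructions of its two children, and from the last instructions of the children to the join. We write $u\prec v$ if there is a nonempty path from $u$ to $v$, and call $\{u:u\prec v\}$ the \textit{past} of $v$. Let $\level(v)$ be the number of instructions on a longest path ending at $v$. The \textit{serial order} runs the left child of a fork, then the right child, then the join.

A cell holds a key or an ordinary word. Initially the $n$ keys occupy an array and no other cell depends on the input. An instruction accesses $O(1)$ cells, and all it can do with keys is copy one or compare two. We count registers as cells. (Making them free amounts to adding $O(S+B)$ cells to the cache, which changes none of our bounds.) Random bits come from a shared read-only string at no cost, and all executions terminate. We use only the following consequence of the absence of read--write races.
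\begin{itemize}
\item[(R)] Whenever an instruction $u$ reads a cell in the serial execution, the last earlier write to that cell, if there is one, lies in the past of $u$.
\end{itemize}
Condition (R) also allows parallel threads to reuse the same stack space in the serial execution.

An algorithm \textit{achieves} $(S,Q)$ if, on every input, with probability at least $2/3$, its serial execution is correct, has span at most $S$, and incurs at most $Q$ misses. By Markov's inequality this covers, up to constant factors, correct algorithms with expected bounds. A sorting algorithm may output either the sorted keys or only their ranks.

We arrange the instructions in a tree. The parent of an instruction is the previous instruction of its thread or, if there is none, the fork that created the thread. The \textit{name} of an instruction is its path from the root. The \textit{task} $T(a)$ is the subtree rooted at $a$. It consists of $a$, the rest of its thread, and all threads descended from these instructions. Every execution of span at most $S$ has the following properties.

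\begin{enumerate}[align=left,label=\textbf{Invariant \arabic*},ref=\arabic*]
\item\label{inv:tree} Every node has at most three children and the tree has at most $S$ layers. So there are fewer than $3^S$ possible names.
\item\label{inv:interval} Every task is an interval of the serial order.
\item\label{inv:entry} If $u\in T(a)$, $v\notin T(a)$ and $v\prec u$, then $v\prec a$.
\end{enumerate}
The first two are immediate. The third holds because every edge entering $T(a)$ ends at $a$.

The \textit{image} of $a$ is the memory obtained from the initial memory by applying, in serial order, only the writes in the past of $a$. We identify keys by their positions in the input.

\begin{lemma}\label{lem:local}
Fix the random string. If $a$ occurs on one input, and a second input gives the same outcome to every comparison in the past of $a$, then $a$ occurs on the second input with the same past and the same image. Moreover, a read in $T(a)$ returns the value that $T(a)$ last wrote to that cell if there is one, and the value in the image otherwise.
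\end{lemma}

\begin{proof}
By (R), the value read by an instruction $u$ is that of the last write to the cell in the past of $u$, or the initial value if there is none. The first claim follows by induction along the serial order. For the second, suppose that $u\in T(a)$ reads a cell. If $T(a)$ has already written the cell, the last write belongs to $T(a)$ by Invariant~\ref{inv:interval}. Otherwise the last write, if any, is in the past of $a$ by (R) and Invariant~\ref{inv:entry}, so the image records it.
\end{proof}

\subsection{Cutting an Execution into Pieces}\label{sec:pieces}

In this subsection and the next, $n$ is sufficiently large and
\begin{equation}\label{eq:range}
\log n\le S\le\log^2 n,\qquad \sqrt n\le Q\le n\log n .
\end{equation}
A \textit{scale} is a power of two $r$ with $10\log(M\log n)\le r\le(\log n)/8$. At scale $r$ we put $K=2^{4r}$. Note that $2^r\ge M^{10}\log^{10}n$ and $K\le Q$.

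The \textit{size} of a task is the number of distinct blocks it accesses. An instruction $a$ is \textit{heavy} if $T(a)$ has size greater than $K$. A \textit{piece} is a maximal task of size at most $K$, so every instruction is heavy or lies in exactly one piece. An instruction is \textit{exposed} if it is heavy or is at tree distance less than $r$ from the root of its piece. A key is \textit{hidden} if no instruction that copies or compares it is exposed at any scale.

\begin{lemma}\label{lem:pieces}
Consider an execution with span at most $S$ and at most $Q$ misses. At each scale there are at most $6SQ/K$ pieces, and their sizes sum to at most $2Q$. At least $3n/4$ keys are hidden.
\end{lemma}

\begin{proof}
By Invariant~\ref{inv:interval}, a task of size $k$ incurs at least $k-M/B$ misses. The task of a heavy instruction thus incurs at least $K/2$. Tasks rooted in the same layer of the tree are disjoint, so at most $2SQ/K$ instructions are heavy. Either the whole execution is one piece or the root of every piece has a heavy parent. In both cases there are at most $6SQ/K$ pieces. Their sizes sum to at most $Q+(6SQ/K)(M/B)\le 2Q$.

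A piece has at most $3^r/2$ exposed instructions. So the number of instructions exposed at scale $r$ is at most $5SQ(3/16)^r\le n2^{-r}$. Over all scales this sums to at most $2n/\log^{10}n$, and each instruction handles at most two keys.
\end{proof}

\begin{lemma}\label{lem:chain}
In an execution of span at most $S$, let $u_1\prec\dots\prec u_t$ be instructions that are not exposed at any scale. Let $N_r$ be the number of pieces at scale $r$ that contain at least one of them. Then $\sum_r rN_r\le 2S$.
\end{lemma}

\begin{proof}
Put $\delta_i=\level(u_i)-\level(u_{i-1})$, where $\level(u_0)=0$. Suppose that $u_i$ is the first member of the chain in a piece $T(a)$ at scale $r$. Invariant~\ref{inv:entry} gives $\level(u_{i-1})<\level(a)$. Since $u_i$ is not exposed, $\level(u_i)\ge\level(a)+r$. Hence $\delta_i\ge r$. The scales are distinct powers of two, so
\[
\sum_r rN_r\le\sum_i\ \sum_{r\le\delta_i}r\le 2\sum_i\delta_i\le 2S.\qedhere
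\]
\end{proof}

\subsection{Bounding What a Piece Can Learn}

Fix the random string. Let the keys be independent uniformly random infinite bit strings, ordered lexicographically. Write $\lcp(x,y)$ for the length of the longest common prefix of $x$ and $y$. A comparison $u$ of two different keys $x,y$ has \textit{value} $\val(u)=\lcp(x,y)+1$. We ignore comparisons between two copies of one key.

The \textit{depth} of $x$ in a set of instructions is the largest value of a comparison in that set involving $x$, or $0$ if there is none. For a task $P=T(a)$, let $\gain_P(x)$ be the amount by which the depth of $x$ grows when $P$ is added to the past of $a$. The \textit{excess} of $x$ at scale $r$ is
\[
E_r(x)=\sum_{\text{pieces }P\text{ at scale }r}\max\{0,\ \gain_P(x)-11r\}.
\]

\begin{lemma}\label{lem:excess}
With probability $1-o(1)$ over the keys, the following holds. If the execution has span at most $S$ and at most $Q$ misses, then at every scale $r$,
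\[
\sum_x E_r(x)\le\frac{315\,SQ\log(2B)}{r}.
\]
\end{lemma}

\begin{proof}
Fix a scale $r$ and a name $a$. We bound the gains in $T(a)$ with a failure probability small enough for a union bound over both. Put $\lambda=11r$, $\gamma=\lceil 6S/r\rceil\le 7S/r$, and $b=\lceil\log B\rceil$.

Suppose that $a$ occurs, and let $p(x)$ be the depth of $x$ in the past of $a$. Condition on this past and on the first $p(x)$ bits of every key $x$. These prefixes determine the outcome and value of each comparison in the past. By Lemma~\ref{lem:local}, every input extending them has the same past, depths and image. So the remaining bits are still uniform and independent. We may assume that at most $n^2$ blocks of the image contain a key, since an execution with at most $Q$ misses has at most $n+Q$ such blocks.

Run $T(a)$ in serial order, and let $\beta_1,\beta_2,\dots$ be its distinct blocks in order of first access. For $0\le j\le K$, let $V_j$ be the set of keys that the image stores in $\beta_1,\dots,\beta_j$. If there is no $j$th block, put $V_j=V_{j-1}$. The at most $B$ keys of $V_j\setminus V_{j-1}$ are \textit{new} in step $j$. By Lemma~\ref{lem:local}, the task handles only keys of $V_{j-1}$ before it accesses $\beta_j$. So the relative order of $V_{j-1}$ determines $\beta_j$. In particular, given the full values of the keys in $V_{j-1}$, the undetermined bits of all other keys remain uniform and independent.

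Say that a key $y\ne x$ \textit{shadows} $x$ if $\lcp(x,y)\ge p(x)+\lambda$. For a given $y$, this has probability at most $2^{-\lambda}$ over the undetermined bits of $x$. We prove three estimates.

\medskip\noindent\textit{(a) Keys are rarely shadowed on arrival.}
Call step $j$ \textit{lucky} if one of its new keys is shadowed by a key of $V_j$. Given the values of the keys in $V_{j-1}$, this has probability at most $B\cdot KB\cdot2^{-\lambda}$. So there are $\gamma$ or more lucky steps with probability at most $(K^2B^22^{-\lambda})^\gamma\le 2^{-r\gamma}$.

\medskip\noindent\textit{(b) A block shadows few keys.}
Fix a block of the image and let $Y$ be its set of keys. Reveal the values of $Y$ first, and then reveal the keys of $V_K\setminus Y$ one at a time as they arrive. Each is shadowed by a key of $Y$ with conditional probability at most $B2^{-\lambda}$. So $\gamma$ or more of them are shadowed by keys of $Y$ with probability at most $(KB\cdot B2^{-\lambda})^\gamma\le2^{-r\gamma}$.

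Next suppose that $3\gamma$ keys of $Y$ are shadowed by keys of $Y$. Draw an arc from each to one key of $Y$ that shadows it. A graph of out-degree at most one is 3-colorable, so there is a set $X\subseteq Y$ of $\gamma$ keys, each shadowed by a key of $Y\setminus X$. For fixed $X$, conditioning on $Y\setminus X$ bounds the probability of this by $(B2^{-\lambda})^\gamma$. There are at most $B^\gamma$ choices of $X$, for a total of at most $2^{-r\gamma}$.

Thus, except with probability $2n^22^{-r\gamma}$, the keys of each block of the image together shadow fewer than $4\gamma$ keys of $V_K$.

\medskip\noindent\textit{(c) A shadowed key gains about $\log B$ bits per block.}
For $x\in V_j$ define
\[
e_j(x)=\max\Bigl(\{p(x)+\lambda\}\cup\{\lcp(x,y)+1: y\in V_j,\ y\ne x\}\Bigr).
\]
Let $\sigma_j$ consist of $\beta_1,\dots,\beta_j$ and the first $e_j(x)$ bits of each $x\in V_j$. These prefixes determine the order and all common prefix lengths within $V_j$. Hence every input extending them produces the same $\sigma_1,\dots,\sigma_j$, and given $\sigma_j$ all remaining bits are uniform and independent.

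For $x\in V_{j-1}$ let $\Delta_j(x)=e_j(x)-e_{j-1}(x)$, and let $U_j=\{x\in V_{j-1}:\Delta_j(x)>0\}$. Condition on $\sigma_{j-1}$ and on the full values of the new keys of step $j$. This determines $U_j$, because $x\in U_j$ exactly when a new key agrees with $x$ on its first $e_{j-1}(x)$ bits. Such a new key shadows $x$.

Under this conditioning the variables $\Delta_j(x)$, for $x\in U_j$, are independent. For an integer $t\ge0$, the event $\Delta_j(x)>b+t$ requires $b+t$ further bits of $x$ to agree with one of at most $B$ strings. Its probability is at most $2^{-t}$. Therefore
\[
\mathbb E\bigl[2^{(\Delta_j(x)-b-4)/2}\bigr]\le\frac14\sum_{t\ge1}2^{-t}\,2^{t/2}<1 .
\]
Put $Z_j=\sum_{x\in U_j}(\Delta_j(x)-b-4)$. Then $\sigma_j$ determines $Z_1,\dots,Z_j$, and $\mathbb E[2^{Z_j/2}\mid\sigma_{j-1}]\le1$. It follows that $\mathbb E[2^{(Z_1+\dots+Z_K)/2}]\le1$. By Markov's inequality, $\sum_jZ_j\le2r\gamma$ except with probability $2^{-r\gamma}$.

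\medskip\noindent\textit{Combining the estimates.}
Since $S\ge\log n$, the probability that (a), (b) or (c) fails for some name and scale is at most $3^S\cdot\log n\cdot4n^22^{-6S}=o(1)$. Also, with probability $1-o(1)$, every two keys differ within their first $D=\lceil3\log n\rceil$ bits. Assume that all these events hold.

Let $P=T(a)$ be a piece of size $k\le K$. Keys outside $V_k$ gain nothing. For $x\in V_k$, the quantity $\max\{0,\gain_P(x)-\lambda\}$ is at most $e_k(x)-p(x)-\lambda$. In the step $j$ where $x$ is new, $e_j(x)-p(x)-\lambda$ is at most $D$, and it is zero unless the step is lucky. In each later step $j$ it grows by $\Delta_j(x)$. By (b), $|U_j|\le4\gamma$. Hence
\[
\sum_x\max\{0,\gain_P(x)-\lambda\}\le\gamma BD+2r\gamma+4\gamma k(b+4).
\]
Sum over the pieces using Lemma~\ref{lem:pieces}. As $6S(BD+2r)\le K$, the total is at most $\gamma Q+8\gamma Q(b+4)\le9\gamma Q(b+4)$. Finally, $\gamma\le7S/r$ and $b+4\le5\log(2B)$.
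\end{proof}

\subsection{Span and Cache Analysis}

\begin{theorem}\label{thm:lower}
If a comparison sorting algorithm satisfies (R) and achieves $(S,Q)$ on $n$ keys, then
\[
S=\Omega\bigl(\log n\cdot\log(2+\rho)\bigr),\qquad\text{where }\ \rho=\frac{\log n}{(Q/n)\log(2B)+\log(M\log n)} .
\]
The implied constant is absolute.
\end{theorem}

\begin{proof}
Use random keys as above, and fix a random string for which the algorithm succeeds with probability at least $2/3$. Call an execution \textit{complete} if only one order of the keys is consistent with its comparisons. All consistent orders are equally likely, so an incomplete execution is correct with conditional probability at most $1/2$. Hence, with probability at least $1/3$, the execution is complete, has span at most $S$, and incurs at most $Q$ misses.

A complete execution compares every two keys that are adjacent in sorted order. An execution of span at most $S$ has at most $2^S-1$ instructions, so $S\ge\log n$. This proves the theorem when $\rho=O(1)$, and in particular when $Q>n\log n$. There is also nothing to prove if $S>\log^2n$. If $Q<n$, raising $Q$ to $n$ changes $\rho$ by a factor of at most 2. We may therefore assume \eqref{eq:range}.

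Fix a complete execution that is within the bounds and satisfies the conclusion of Lemma~\ref{lem:excess}. Let $d(x)$ be the depth of $x$ in the whole execution. The longest prefix that $x$ shares with another key is shared with one of its neighbors in sorted order. So the prefixes of length $d(x)$ form a prefix-free set, and at most $n/4$ of them have length at most $\log n-2$. By Lemma~\ref{lem:pieces}, at least $n/2$ keys are hidden and have $d(x)>\log n-2$.

Let $x$ be such a key. We build a chain $u_1\prec\dots\prec u_t$ of comparisons involving $x$, working backwards. The last one has value $d(x)$. Given $u_i$, choose $u_{i-1}$ of largest value among the comparisons involving $x$ in the past of $u_i$, and stop if there is none. Put $\val(u_0)=0$.

At any scale, each $u_i$ lies in a piece, since $x$ is hidden. By Invariant~\ref{inv:interval}, the members of the chain in a piece $P=T(a)$ are consecutive, say $u_i,\dots,u_{i'}$. The past of $a$ is contained in the past of $u_i$, so the depth of $x$ in it is at most $\val(u_{i-1})$. Hence $\gain_P(x)\ge\val(u_{i'})-\val(u_{i-1})$. Adding over the $N_r(x)$ pieces that meet the chain gives
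\begin{equation}\label{eq:depth}
d(x)\le11\,rN_r(x)+E_r(x).
\end{equation}

Let $J$ be the number of scales $r\ge(Q/n)\log(2B)$. Then $J\ge\log\rho-O(1)$, and the reciprocals of these scales sum to at most $2n/(Q\log(2B))$. Sum \eqref{eq:depth} over these scales and over the chosen keys. Lemmas~\ref{lem:chain} and~\ref{lem:excess} give
\[
J\cdot\frac n2(\log n-2)\le22\,Sn+630\,Sn .
\]
So $S=\Omega(J\log n)$. Together with $S\ge\log n$, this proves the theorem.
\end{proof}

For convex hull, a cell holds a point in place of a key. The algorithm may copy points and apply \textit{tests} to them. A test is any function of $O(1)$ points with finitely many outcomes, such as the sign of a polynomial in their coordinates. For each $n$, the algorithm draws its tests from a finite set. It must list the hull vertices counterclockwise, starting from the leftmost. We call such an algorithm \textit{test-based}.

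\begin{corollary}\label{cor:hull}
The bound of Theorem~\ref{thm:lower} holds for every test-based planar convex hull algorithm that satisfies (R) and achieves $(S,Q)$.
\end{corollary}

\begin{proof}
We use the Ramsey argument of Moran, Snir and Manber~\cite{MSM}. Let $\kappa$ be the largest arity of a test. Color each set $i_1<\dots<i_\kappa$ of positive integers by the outcomes of all tests on all tuples of the points $(i_j,i_j^2)$, indexing the tuples by the positions $j$. There are finitely many colors, so there is an infinite set $I$ whose $\kappa$-subsets all have the same color.

On the points $(i,i^2)$ with $i\in I$, the outcome of a test depends only on the relative order of its arguments. Replace each test by the $O(1)$ comparisons that find this order. All these points are hull vertices, and they are listed by increasing $i$, so the resulting comparison algorithm sorts. Its span is $O(S)$, and it incurs at most $Q$ misses with a cache of size $M+O(B)$.
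\end{proof}

\begin{corollary}\label{cor:oblivious}
Consider a cache-oblivious comparison sorting algorithm, or a cache-oblivious test-based convex hull algorithm, that satisfies (R). If it incurs $(n/B)\log^{O(1)}n$ misses whenever $B^2\le M\le n$, then its span is $\Omega(\log n\log\log n)$.
\end{corollary}

\begin{proof}
The span does not depend on the cache. Take $B$ to be a sufficiently large fixed power of $\lceil\log n\rceil$, and $M=B^2$. Then $Q\le n$ and $\rho=\Omega(\log n/\log\log n)$.
\end{proof}

\subsection{Cache Misses under Work-Stealing}

The serial cache complexity is normally used to bound the misses of a parallel run from above. When steals are not too frequent, it also bounds them from below.

\begin{corollary}
Suppose that the instructions and addresses of an algorithm do not depend on the schedule. Theorem~\ref{thm:lower} and Corollary~\ref{cor:hull} remain true if $Q$ bounds the total misses of a work-stealing execution with private caches of size $M$ and $O(nB/M)$ steals.
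\end{corollary}

\begin{proof}
With $s$ steals, the serial order splits into at most $2s+1$ intervals, each run consecutively by one processor~\cite{ABB}. At the start of each interval after the first, a single cache can load the contents of that processor's cache and then imitate it. The serial cache complexity is thus at most $Q+2sM/B=Q+O(n)$. Adding $O(n)$ to $Q$ changes $\rho$ by at most a constant factor.
\end{proof}

\section{A Span Lower Bound for Moving Indivisible Records}

We now drop the restriction to comparisons and tests. The input is an array of $n$ records, which must be written in a given permuted order to a separate output array. The algorithm may inspect the records in any way and may know the permutation in advance. As in Aggarwal and Vitter~\cite{AV}, we require only that records be \textit{indivisible}: a record reaches a cell by being copied there, one record per instruction. This covers integer sorting with indivisible payloads, and hull algorithms that do arbitrary arithmetic but copy the input points to the output. A parallel loop permutes with $O(\log n)$ span and $O(n)$ misses, so the threshold on misses below is tight up to a constant factor.

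\begin{theorem}\label{thm:permute}
Suppose that each permutation of $n$ indivisible records is carried out by some execution that satisfies (R), has span at most $S$, and incurs at most $n/10$ misses. Then
\[
S=\Omega\left(\log n\cdot\log\left(2+\frac{\log n}{\log(M\log n)}\right)\right).
\]
\end{theorem}

\begin{proof}
At least $n$ copies are made, so $S\ge\log n$. Put $Q=n/10$, and let $J$ be the number of scales. We may assume \eqref{eq:range} and $J\ge1$, and it suffices to show $S=\Omega(J\log n)$. Lemmas~\ref{lem:pieces} and~\ref{lem:chain} concern a single execution and apply with records in place of keys. We use them to encode the permutation.

Trace each record back from its output cell through the instructions that copied it. By (R) these form a chain, which we call its \textit{route}. By Lemma~\ref{lem:chain}, there is a scale $r$ at which the routes of the hidden records make at most $2Sn/(Jr)$ visits to pieces in total.

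Before its first visit, and between consecutive visits, a hidden record rests in one cell. It \textit{skips} each piece that runs during this time and accesses the block of that cell. A pair consisting of a piece and one of its blocks accounts for at most $B$ skips, because the records concerned rest in different cells. So there are at most $2QB=nB/5$ skips in all, and at most $n/5$ records make more than $B$. Choose $\lceil n/2\rceil$ hidden records that make at most $B$ skips each.

The encoding consists of $r$, the set of chosen records, and three further parts.
\begin{enumerate}
\item The pieces of positive size, in serial order, each with its list of blocks. Input and output blocks keep fixed names, and the at most $Q$ other blocks are renumbered. This takes $2Q(\log n+O(1))=0.2\,n\log n+O(n)$ bits.
\item For each visit by a chosen record, the number of skips just before it, the cell where the piece leaves the record, and whether the visit is the last. Given the previous piece and the current cell, the number of skips identifies the piece. There are at most $2(B+1)KB\le2^{5r}$ choices per visit, so this takes at most $10Sn/J$ bits.
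\item The relative order in the output of the other records, in at most $0.5\,n\log n$ bits.
\end{enumerate}
These data determine the permutation. Hence $0.7\,n\log n+10Sn/J+O(n)\ge\log(n!)$, which gives $S=\Omega(J\log n)$.
\end{proof}

\section{A Work-Optimal \texorpdfstring{$O(\log n\log(2g))$}{O(log n log(2g))} Span Algorithm}

Throughout this section $\eps\in(0,1)$ is fixed, constants may depend on it, $n$ is sufficiently large, and
\begin{equation}\label{eq:regime}
B\ge\log^{\eps}n,\qquad B^2\le M\le2^{(\log n)^{1-\eps}}.
\end{equation}
Let $g$ be a power of two with $1\le g\le(\log n)^{\eps/3}$, so that $g^2\le B$. We break ties between keys by input position. We use three known race-free fork-join algorithms.
\begin{itemize}
\item Prefix sums of $N$ numbers take $O(N)$ work and $O(\log N)$ span~\cite{BGS}.
\item The comparison sort SPMS takes $O(N\log N)$ work, $O(\log N\log\log N)$ span and, for a tall cache, $O(\lceil N/B\rceil\lceil\log_MN\rceil)$ misses~\cite[Theorem~1.1]{CR}.
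\item The convex hull of $N$ points sorted by $x$-coordinate takes $O(N)$ work, $O(\log N)$ span and, for a tall cache, $O(\lceil N/B\rceil)$ misses~\cite[Theorem~2.5]{BCTZ}.
\end{itemize}

Algorithm~\ref{alg:sort} is a sample sort. Its outline, its use of random placement, and its switch to SPMS on small inputs follow~\cite{BFGS,Ahmad}. The expensive step is to locate every key in a search tree of pivots. Searching for each key separately in a B-tree costs $\Theta(\log_BN)$ misses per key. To save a factor $g$, we let $g$ searches share each miss, by preparing a block for every $g$-tuple of nodes at which they might be. Bender et al.~\cite{Bender} likewise spend preprocessing to speed up batched search.

There are too many tuples in the whole tree. We therefore cut the tree into $g$ bands and prepare only tuples that lie in one subtree of one band. The keys must then be regrouped after every band, and doing this globally would take $\Theta(g\log N)$ span. Algorithm~\ref{alg:locate} instead uses the recursive butterfly pattern of~\cite{RS,SS}, in which most regroupings act on small chunks.

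\begin{algorithm}[ht]
\small
\caption{\textsc{Sort}$(A)$}\label{alg:sort}
\KwData{An array $A$ of $N$ keys, part of an original input of $n$ keys}
\KwResult{$A$ in sorted order}
\lIf{$N\le2^{\log n/\log\log n}$}{sort $A$ with SPMS and return}
Set $h\gets\lfloor(\log N)/(10g)\rfloor$ and $H\gets gh$\;
Draw $2^H-1$ pivots from $A$, independently and uniformly. Sort them by comparing all pairs, and form a complete search tree whose $2^H$ leaves are the buckets\;
Build the tuple table of Section~\ref{sec:table}\;
\textsc{Locate}$(A,\text{root},H)$\;
Group $A$ by bucket (Lemma~\ref{lem:group})\;
\leIf{some bucket has more than $N^{0.95}$ keys}{sort $A$ with SPMS}{call \textsc{Sort} on all buckets in parallel}
\end{algorithm}

\begin{algorithm}[ht]
\small
\caption{\textsc{Locate}$(X,z,\ell)$}\label{alg:locate}
\KwData{An array $X$ of keys whose search paths pass through node $z$, and a height $\ell\in\{h,2h,4h,\dots,gh\}$}
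\KwResult{Each key labeled with the node $\ell$ levels below $z$ on its search path}
\lIf{$|X|<2^{10\ell}$}{search for all keys separately, in parallel, and return}
\lIf{$\ell=h$}{split $X$ into $g$-tuples, search for them in parallel using the table, and return}
Split $X$ into chunks with sizes in $[2^{10\ell},2^{10\ell+1})$\;
\ForEach{chunk $C$, in parallel}{
\textsc{Locate}$(C,z,\ell/2)$\;
Group $C$ by the node reached (Lemma~\ref{lem:group})\;
\lForEach{group $C'$ with node $z'$, in parallel}{\textsc{Locate}$(C',z',\ell/2)$}
}
\end{algorithm}

\subsection{Grouping without Atomics}

\begin{lemma}\label{lem:group}
Let $2^{\sqrt{\log n}}\le N\le n$. An array of $N$ records with labels in $\{1,\dots,k\}$, where $k\le N^{1/10}$, can be sorted by label without read--write races. With probability at least $1-n^{-4}$, this takes $O(N\log\log n)$ work and $O(\log N)$ span.
\end{lemma}

\begin{proof}
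We describe a round with parameter $t=O(\log n)$ on $N'\le N$ records. Sample $s=\lceil\sqrt N\rceil$ records with replacement. Count the number $s_c$ of samples with each label $c$, using $O(ks)$ work, and put $m_c=\lceil N's_c/s+N^{0.8}\rceil$. Then $\sum_cm_c\le N'+2N^{0.9}$. By Hoeffding's inequality, label $c$ has more than $m_c$ records with probability at most $\exp(-2N^{0.1})$. Assume that this happens for no label.

Give label $c$ a cleared area of $2tm_c$ cells. Every record picks $t$ cells of its area independently and uniformly, and writes its index to them. After a join, every record reads its cells. If it finds its own index, it marks the first such cell in a separate cleared array. Prefix sums then pack the records that marked a cell, in order of label, and collect the others. The round takes $O(t(N'+N^{0.9}))$ work and $O(\log N)$ span.

Call a record \textit{blocked} if each of its cells was also picked by another record. However concurrent writes are resolved, only blocked records are left over. The other records pick at most half of the area, so a record is blocked with probability at most $2^{-t}$.

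Run one round with $t=\lceil\log\log n\rceil$. The expected number of blocked records is at most $N/\log n$. Changing one pick affects at most three records: its owner, one record at the old cell, and one at the new cell. By McDiarmid's inequality, more than $2N/\log n$ records are blocked with probability at most $\exp(-2N/(9t\log^2n))$.

Run a second round on the leftover records with $t=\lceil6\log n\rceil$. It takes $O(N)$ work and leaves a record with probability at most $n^{-5}$. Prefix sums over the labels combine the two packed arrays. If the first round leaves more than $2N/\log n$ records, or the second leaves any, we use SPMS instead. Since $N\ge2^{\sqrt{\log n}}$, all the failure probabilities sum to at most $n^{-4}$.
\end{proof}

\subsection{Sharing Cache Misses among Searches}\label{sec:table}

Outside the base case of Algorithm~\ref{alg:sort} we have $h\ge(\log n)^{1-\eps/2}$. In particular $h\ge\log B$ and $h\ge\sqrt{\log n}$. Put $w=\lfloor\log(B/g)\rfloor=\Theta(\log B)$.

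The \textit{tuple table} has an entry for each choice of
\begin{itemize}
\item an internal node $z$ whose depth is a multiple of $h$,
\item a multiple $d$ of $w$ with $0\le d<h$, and
\item a tuple $(v_1,\dots,v_g)$ of nodes $d$ levels below $z$.
\end{itemize}
The entry stores, contiguously, the pivots in the top $\min\{w,h-d\}$ levels of the subtree of each $v_i$. These are at most $g2^w\le B$ keys, so they occupy $O(1)$ blocks. The address of the entry is computed from $z$, $d$ and the concatenated paths from $z$ to the $v_i$, which have $gd\le H$ bits. The table has $O(2^H\cdot h\cdot2^{gh}\cdot B)\le N^{0.2+o(1)}$ cells. Each is filled independently in $O(\log N)$ time, for $O(N)$ work and $O(\log N)$ span in total.

\begin{lemma}\label{lem:locate}
Suppose that all groupings meet the bounds of Lemma~\ref{lem:group}. Then the call \textsc{Locate}$(A,\mathrm{root},H)$ takes $O(N(H+g\log\log n))$ work and $O(\log N\log(2g))$ span, and incurs $O(N(H/(gw)+g\log\log n))$ misses.
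\end{lemma}

\begin{proof}
First let $\ell=h$. We pad the last tuple by repeating a key. The thread for a tuple keeps its keys, their current nodes and its scratch space in $O(g)$ consecutive cells, which occupy $O(1)$ blocks. It performs $\lceil h/w\rceil$ steps. In each step it forms the address of an entry by a parallel reduction, and then advances the $g$ searches through that entry in parallel. A step takes $O(gw)$ work, $O(w+\log g)=O(w)$ span and $O(1)$ misses. So a tuple takes $O(h)$ span, and the cost per key is $O(h)$ work and $O(1+h/(gw))$ misses.

Everywhere else we charge one miss to every memory access. Let $\ell>h$ and consider a chunk $C$. Lemma~\ref{lem:group} applies, because $|C|\ge2^{10\ell}\ge2^{\sqrt{\log n}}$ and there are $2^{\ell/2}$ labels. The groups that are small enough to be searched separately contain fewer than $2^{\ell/2}\cdot2^{5\ell}$ keys in all, so they cost $O(\ell2^{5.5\ell})=O(|C|)$. Hence, for calls with $|X|\ge2^{10\ell}$, both the work per key and the misses per key satisfy
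\[
f(\ell)\le2f(\ell/2)+O(\log\log n).
\]
Thus $f(H)\le g\,f(h)+O(g\log\log n)$. The top call has $N\ge2^{10H}$, so the work and miss bounds follow.

Let $T_\infty(\ell)$ be the span of a call, not counting the $O(\log|X|)$ needed to fork and join over its keys, tuples or chunks. A chunk has $2^{O(\ell)}$ keys, so
\[
T_\infty(h)=O(h),\qquad T_\infty(\ell)\le2T_\infty(\ell/2)+O(\ell).
\]
This gives $T_\infty(H)=O(H\log(2g))$.
\end{proof}

\subsection{Work, Span, and Cache Analysis}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime}, and let $g\le(\log n)^{\eps/3}$ be a power of two. Algorithm~\ref{alg:sort} always sorts correctly, uses no atomics, and has no read--write races. With probability at least $1-1/n$ it takes $O(n\log n)$ work and $O(\log n\log(2g))$ span, and incurs $O((n/g)\log_Bn)$ misses.
\end{theorem}

\begin{proof}
Random choices affect only the cost. The only concurrent writes are those of Lemma~\ref{lem:group}, and they are read after a join.

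A bucket with more than $N^{0.95}$ keys contains $\lfloor N^{0.95}\rfloor$ keys that are consecutive in sorted order and include no pivot. Since $2^H\ge N^{0.1}/2^g=N^{0.1-o(1)}$, this has probability at most $N\exp(-N^{0.04})\le n^{-4}$. In the absence of such buckets, subproblems at recursion depth $i$ have at most $n^{0.95^i}$ keys, so there are $O(\log\log\log n)$ levels. Each key takes part in at most $g$ groupings per level, and each grouping has at least $2^{\sqrt{\log n}}$ keys. There are thus $O(n)$ groupings and pivot samples, and with probability at least $1-1/n$ none of them fails.

In a call on $N$ keys, sorting the pivots, building the table and grouping by bucket take $O(N\log\log n)$ work and $O(\log N)$ span. Lemma~\ref{lem:locate} therefore bounds the whole call apart from its recursion. The bound on $\log N$ decreases geometrically with the level. Summing over the levels gives span $O(\log n\log(2g))$, work $O(n\log n+ng(\log\log n)^2)=O(n\log n)$, and
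\[
O\left(\frac{n\log n}{gw}+ng(\log\log n)^2\right)
\]
misses. By \eqref{eq:regime}, $\log_Bn\ge\log^{\eps}n\ge g^2(\log\log n)^2$, so this is $O((n/g)\log_Bn)$.

The base cases have $\log N\le\log n/\log\log n$. They add $O(\log n)$ span, $O(n\log n)$ work and $O(n+(n/B)\log_Mn)$ misses, all within the stated bounds.
\end{proof}

\begin{theorem}\label{thm:tight}
Assume \eqref{eq:regime}, and let $Q\ge C(n/B)\log_Mn$ for a sufficiently large constant $C$. Among comparison sorting algorithms that satisfy (R), the least $S$ for which $(S,Q)$ can be achieved is
\[
\Theta\left(\log n\cdot\log\left(2+\min\left\{\log n,\ \frac{n\log_Bn}{Q}\right\}\right)\right),
\]
and this order of span is attained with $O(n\log n)$ work. The same holds for test-based planar convex hull algorithms that satisfy (R).
\end{theorem}

\begin{proof}
Put $G=(n\log_Bn)/Q$. Under \eqref{eq:regime}, the quantity $\rho$ of Theorem~\ref{thm:lower} is $\Omega(\min\{G,\log^{\eps}n\})$. That theorem and Corollary~\ref{cor:hull} give the lower bounds.

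For the upper bound, let $C_1$ be the constant in the miss bound of Theorem~\ref{thm:upper}, and let $g$ be the least power of two that is at least $\max\{1,2C_1G\}$. If $g\le(\log n)^{\eps/3}$, Algorithm~\ref{alg:sort} incurs at most $Q/2$ misses and has span $O(\log n\log(2+G))$. Otherwise $G=\Omega((\log n)^{\eps/3})$, the claimed span is $\Theta(\log n\log\log n)$, and SPMS attains it with at most $Q/2$ misses. For convex hull, sort the points in this way and apply the presorted algorithm of Browne et al.~\cite{BCTZ}. This adds $O(n)$ work, $O(\log n)$ span and $O(n/B)$ misses, which is at most $Q/2$ when $C$ is large.
\end{proof}

\section{Conclusion}

For fork-join algorithms without atomics or read--write races, the $\log\log n$ factor in the span of cache-optimal, cache-oblivious comparison sorting and test-based convex hull is necessary. Under \eqref{eq:regime} we have determined the whole trade-off. Logarithmic span costs $\Theta(n\log_Bn)$ misses. Saving a factor $g$ in misses multiplies the span by $\Theta(\log(2g))$, until the span reaches $\Theta(\log n\log\log n)$ and the sorting bound becomes attainable.

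Our lower bounds depend on (R), so they do not apply to algorithms whose parallel threads communicate through test-and-set or racing reads. We have not matched them outside the range \eqref{eq:regime}. Algorithm~\ref{alg:sort} uses the value of $B$ and concurrent writes, and it would be interesting to know whether the intermediate points of the trade-off can be reached without them.

\begin{thebibliography}{99}
\small
\bibitem{ABB} U.~A. Acar, G.~E. Blelloch, and R.~D. Blumofe. The data locality of work stealing. In \emph{SPAA}, 2000.
\bibitem{AV} A.~Aggarwal and J.~S. Vitter. The input/output complexity of sorting and related problems. \emph{Communications of the ACM}, 31(9), 1988.
\bibitem{Ahmad} Z.~Ahmad, R.~Chowdhury, R.~Das, P.~Ganapathi, A.~Gregory, and M.~M. Javanmard. Low-depth parallel algorithms for the binary-forking model without atomics. arXiv:2008.13292, 2020.
\bibitem{AM} L.~Arge and P.~B. Miltersen. On showing lower bounds for external-memory computational geometry problems. In \emph{External Memory Algorithms}, DIMACS Series, 1999.
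\bibitem{AG86} M.~J. Atallah and M.~T. Goodrich. Efficient parallel solutions to some geometric problems. \emph{Journal of Parallel and Distributed Computing}, 3(4), 1986.
\bibitem{Bender} M.~A. Bender, M.~Farach-Colton, M.~Goswami, D.~Medjedovic, P.~Montes, and M.-T. Tsai. The batched predecessor problem in external memory. In \emph{ESA}, 2014.
\bibitem{BFGS} G.~E. Blelloch, J.~T. Fineman, Y.~Gu, and Y.~Sun. Optimal parallel algorithms in the binary-forking model. In \emph{SPAA}, 2020. arXiv:1903.04650.
\bibitem{BGS} G.~E. Blelloch, P.~B. Gibbons, and H.~V. Simhadri. Low depth cache-oblivious algorithms. In \emph{SPAA}, 2010.
\bibitem{BCTZ} R.~Browne, R.~Chowdhury, S.-Y. Tsai, and Y.~Zhu. Cache-oblivious parallel convex hull in the binary forking model. arXiv:2305.10389, 2023.
\bibitem{Cole88} R.~Cole. Parallel merge sort. \emph{SIAM Journal on Computing}, 17(4), 1988.
\bibitem{CR} R.~Cole and V.~Ramachandran. Resource oblivious sorting on multicores. \emph{ACM Transactions on Parallel Computing}, 3(4), 2017. arXiv:1508.01504. Preliminary version in \emph{ICALP}, 2010.
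\bibitem{Frigo} M.~Frigo, C.~E. Leiserson, H.~Prokop, and S.~Ramachandran. Cache-oblivious algorithms. In \emph{FOCS}, 1999.
\bibitem{GJS} M.~T. Goodrich, R.~Jacob, and N.~Sitchinava. Atomic power in forks: A super-logarithmic lower bound for implementing butterfly networks in the nonatomic binary fork-join model. In \emph{SODA}, 2021.
\bibitem{Graham} R.~L. Graham. An efficient algorithm for determining the convex hull of a finite planar set. \emph{Information Processing Letters}, 1(4), 1972.
\bibitem{MSM} S.~Moran, M.~Snir, and U.~Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{Journal of the ACM}, 32(4), 1985.
\bibitem{RS} V.~Ramachandran and E.~Shi. Data oblivious algorithms for multicores. In \emph{SPAA}, 2021. arXiv:2008.00332.
\bibitem{SS} N.~Sharma and S.~Sen. Efficient cache oblivious algorithms for randomized divide-and-conquer on the multicore model. arXiv:1204.6508, 2012.
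\bibitem{Valiant} L.~G. Valiant. Graph-theoretic arguments in low-level complexity. In \emph{MFCS}, 1977.
\end{thebibliography}

\end{document}
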